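# The Threshold for Incentive Compatibility in Sequential Resource Allocation without Payments

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sequential resource allocation, mechanism design, incentive ratio, Nash social welfare.

## Abstract

A supplier divides fixed budgets of $M$ divisible resources among $N$ agents over $T$ rounds, without payments. Each agent has private per-unit valuations in $[1,\kappa]$ and a private sequence of demands. We ask how large a gain from misreporting the supplier must tolerate to keep the Nash social welfare close to its hindsight optimum. For fixed $\kappa>1$, equal budgets and $N,T\ge M$, there is a sharp threshold at the factor $1+\ln\kappa$. We give a deterministic, prior-free mechanism under which no misreport, across any number of rounds, multiplies an agent's utility by more than $1+\ln\kappa$. Its competitive ratio is $O(\log^2M)$, and this order is optimal even when agents cannot lie. Every mechanism that limits the gain to a smaller constant factor has competitive ratio $M^{\Omega(1)}$. Exact incentive compatibility forces ratio $\Omega(M/\log M)$, which is within a logarithmic factor of equal division.

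## 1 Introduction

Zeng et al. (2025) study a supplier who serves repeated requests for several resources from budgets that are never restocked. Agents report their valuations once and their demands round by round. The authors distinguish *online* exploitability, the gain from lying in one round, from *full* exploitability, the gain from a lie planned over the whole horizon. They bound the latter under a "correction" condition and suggest that some dependence on the horizon may be unavoidable.

We ask how much full exploitability a good mechanism needs. One might expect a smooth trade-off, in which every additional allowance for manipulation buys a little more welfare. In fact the welfare loss drops from polynomial to polylogarithmic at a single point, determined by the ratio $\kappa$ of the largest to the smallest possible valuation.

Call a mechanism *$\rho$-incentive compatible* ($\rho$-IC) if no misreport multiplies an agent's total utility by more than $\rho$. For fixed $\kappa>1$, equal budgets and $N,T\ge M$, we obtain the following.

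| Tolerated gain | Best competitive ratio for Nash social welfare |
|---|---|
| $\rho=1$ | between $\Omega(M/\log M)$ and $M+1$ |
| fixed $\rho\in(1,1+\ln\kappa)$ | $M^{\Theta(1)}$ |
| $\rho\ge1+\ln\kappa$ | $\Theta(\log^2M)$ |
| no incentive constraint | $\Theta(\log^2M)$ |

### Main Contributions

- We design the Nested Accounts Mechanism (`NAM`). It is $(1+\ln\kappa)$-IC for all $N,M,T$ and all budgets, and it needs neither a prior nor the horizon. For fixed $\kappa$, equal budgets and $N\ge M$, it is $O(\log^2M)$-competitive.
- We prove that every $\rho$-IC mechanism with fixed $\rho<1+\ln\kappa$ loses a factor polynomial in $\min\{N,M,T\}$. Below the threshold, polynomial dependence on the horizon is therefore unavoidable whenever $N,M\ge T$.
- We prove an $\Omega(\log^2M)$ lower bound for all sequential mechanisms when $N,T\ge M$. At the threshold, incentives thus cost only a factor depending on $\kappa$.

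### 1.1 Related Work

One line of work assumes truthful agents. Sinclair et al. (2022) and Hassanzadeh et al. (2023) allocate fixed budgets under stochastic demands. Banerjee et al. (2022), Barman et al. (2022) and Huang et al. (2023) obtain polylogarithmic competitive ratios for Nash welfare, given predictions or balance assumptions. In their model items arrive and all agents' values for an item are revealed together. In ours, the requests for a resource are spread over time.

A second line treats strategic agents. For one-shot allocation with linear utilities, the Partial Allocation mechanism of Cole et al. (2013) is truthful and loses a factor of at most $e$. Aleksandrov & Walsh (2019) characterize strategyproof mechanisms for arriving indivisible items. Fikioris et al. (2021) bound the gain from manipulating dynamic max-min fairness and its multi-resource extension, with supply renewed each round. Salamat et al. (2026) characterize incentive compatible rules for a single fixed budget when each agent is visited once. The closest work is Zeng et al. (2025), whose Nash welfare guarantee covers one resource and also assumes the correction condition (see Remark 1). We know of no earlier polylogarithmic welfare guarantee with bounded full exploitability for several resources in their model.

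The number $1+\ln\kappa$ is the optimal competitive ratio for online knapsack with small items (Zhou et al., 2008; see also Sun et al., 2020). Our accounts use the threshold rule from that literature, and one step of our lower bound is its increasing-values argument. The new part of the lower bound is that incentive constraints let this step be iterated, so that any shortfall from $1+\ln\kappa$ compounds.

We borrow three other ideas. Making an agent's terms independent of its own reports is standard in auction design (Goldberg et al., 2006). Lemma 2 is a conservation argument of the kind used by Fikioris et al. (2021). The tree in our lower bound is grown by the rule of Tunstall (1967).

## 2 Problem Formulation – Sequential Resource Allocation

We use the model of Zeng et al. (2025). Resource $m\in[M]$ has budget $B_m>0$. Agent $i\in[N]$ has valuations $v_{i,m}\in[1,\kappa]$, where $\kappa$ is known, and demands $x^{[t]}_{i,m}\ge0$ for $t\in[T]$. Its utility from an allocation $\boldsymbol a$ is

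$$u_i(\boldsymbol a)=\sum_{t,m}v_{i,m}\min\{a^{[t]}_{i,m},x^{[t]}_{i,m}\}.$$

An agent reports its valuations with its first request, and its demands in the round in which they arise. Reported valuations outside $[1,\kappa]$ are clipped to this interval.

An allocation is *feasible* if it is nonnegative, never exceeds a reported demand, and respects every budget. A *sequential mechanism* $\boldsymbol f$ produces a feasible allocation whose round-$t$ part depends only on the reports made up to round $t$.

### 2.1 Mechanism Design Objectives

**Definition 1 (Competitive Ratio)** *Let $\mathrm{NSW}(\boldsymbol a)=(\prod_iu_i(\boldsymbol a))^{1/N}$. The competitive ratio $\mathrm{CR}(\boldsymbol f)$ is the supremum of $\max_{\boldsymbol a^*}\mathrm{NSW}(\boldsymbol a^*)/\mathrm{NSW}(\boldsymbol f(v,\boldsymbol x))$ over truthful inputs with positive numerator. The maximum is over feasible allocations chosen in hindsight.*

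**Definition 2 (Incentive Compatibility)** *Fix the reports of all agents other than $i$. Let $u_i$ be the utility of agent $i$ when it is truthful. Let $u_i'$ be its true utility when it reports some other valuations and demand sequence. A mechanism is $\rho$-IC if $u_i'\le\rho u_i$ always holds. It has full exploitability at most $\epsilon$ if $u_i'\le u_i+\epsilon$ always holds.*

We write $\rho^\star=1+\ln\kappa$.

The natural baseline is *equal division*, which serves each agent's requests for resource $m$ until the agent has received $B_m/N$. It is $1$-IC, since truthful reporting already yields the most that the cap and the true demands permit. If $a^*_{i,m}$ is the total that $\boldsymbol a^*$ gives agent $i$ of resource $m$, then equal division satisfies $u_i(\boldsymbol a^*)/u_i\le1+\sum_mNa^*_{i,m}/B_m$. Averaging over $i$ and applying the AM–GM inequality gives $\mathrm{CR}\le M+1$.

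**Example 1** *Consider a $1$-IC mechanism with two unit budgets, and fix the other agents' reports. Suppose an agent that requests only resource $m$, in round $m$, receives $A_m$. Now let an agent with valuations $(1,\kappa)$ request both resources and receive $(a_1,a_2)$. In round 1 it looks like an agent with no further demand, so $a_1\ge A_1$. It could also skip round 1, so $a_1+\kappa a_2\ge\kappa A_2$. Hence $a_1+a_2\ge(1-1/\kappa)A_1+A_2$. Offers meant as alternatives must, to a large extent, be honored together.*

**Remark 1** *The correction condition of Zeng et al. (2025, Eq. (9)) requires that a one-shot mechanism never widen the gap between an agent's utilities under two allocation histories. Compare the empty history with one in which another agent has received the whole budget. The gap is zero beforehand, and nothing can be allocated after the second history. So for $N\ge2$ the condition, as stated, forces the mechanism to allocate nothing after the empty history. Their conditional bounds therefore do not conflict with our lower bounds.*

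## 3 Nested Accounts Mechanism

Each agent holds $L$ accounts of geometrically growing size, and everything it receives is recorded in one of them. Any account may be used for a lightly loaded resource, but only small accounts may be used for a heavily loaded one. The load that matters for agent $i$ is measured in a simulation from which $i$ is absent.

**Parameters.** Let $B_{\min}=\min_mB_m$ and $K=\sum_mB_m/B_{\min}$. With equal budgets, $K=M$. Set

$$L=2+\lfloor\log_2\min\{N,K\}\rfloor,\qquad b_m=\frac{B_m}{2L},\qquad q_k=\frac{2^{k-2}\,b_{\min}}{N\rho^\star}\quad(k\in[L]),$$

where $b_{\min}=\min_mb_m$. Account $k$ has size $\Delta_k=q_k-q_{k-1}$, with $q_0=0$. Its *fill* $z_k$ starts at $0$, and it holds the quantity $\Delta_kz_k$. The *barriers* of resource $m$ are $c_{k,m}=(L+1-k)b_m$ for $k\in[L+1]$.

A *request* is a triple $(t,i,m)$, with its reported demand $x$ and valuation $v$. All triples, including those with zero demand, are processed in lexicographic order.

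**Filling rule.** For a request of valuation $v$, the *room* in account $k$ is $R_k=\Delta_k(1+\ln v-z_k)^+$. Let $P_k=R_1+\dots+R_k$ and $P_0=0$. Given *offers* $o_1\ge\dots\ge o_L\ge0$, the rule adds to account $k$ the quantity

$$g_k=\big(\min\{o_k,P_k\}-P_{k-1}\big)^+. \tag{1}$$

Fills never exceed $\rho^\star$, so an agent's accounts together hold at most $Q:=\rho^\star q_L\le b_{\min}$.

**Shadow runs.** A shadow run on a set of agents keeps its own accounts for those agents, and a *load* $y_m$ for each resource, initially zero. It processes a request for $m$ by applying (1) with offers

$$o_k=\min\{x,(c_{k,m}-y_m)^+\}$$

and adding $\sum_kg_k$ to $y_m$. Shadow runs allocate nothing. We write $\mathcal R$ for the run on all agents and $\mathcal R^{-i}$ for the run on all agents except $i$. Their loads are $y_m$ and $y_m^{-i}$.

**Algorithm 1** Nested Accounts Mechanism (`NAM`)

For each request $(t,i,m)$ in order, with reported demand $x$:

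1. Compute its *level* $\lambda=|\{k\in[L]:y^{-i}_m<c_{k,m}\}|$.
2. Apply (1) to the real accounts of agent $i$, with $o_k=x$ for $k\le\lambda$ and $o_k=0$ for $k>\lambda$.
3. Allocate $a^{[t]}_{i,m}=\sum_kg_k=\min\{x,P_\lambda\}$.
4. Process the request in $\mathcal R^{-j}$ for every $j\ne i$.

Each request takes $O(NL)$ operations. The mechanism never checks the remaining budget, because that would let an agent's early reports influence its later terms. Feasibility is instead part of Theorem 1.

## 4 Theoretical Guarantees

All proofs are in the supplementary material.

**Theorem 1 (At the Threshold)** *For all $N,M,T$, all budgets and all $\kappa\ge1$, `NAM` is a feasible, $(1+\ln\kappa)$-IC sequential mechanism. Under truthful reports, its utilities $u_i$ satisfy*

$$\frac1N\sum_{i=1}^N\frac{u_i(\boldsymbol a^*)}{u_i}\le4(1+\ln\kappa)^2\,L\Big(2L+\frac KN\Big)$$

*for every feasible $\boldsymbol a^*$ with positive utilities. The same bound holds for $\mathrm{CR}(\texttt{NAM})$.*

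The bound does not depend on $T$. For $\kappa=1$ the mechanism is exactly incentive compatible.

**Theorem 2 (Below the Threshold)** *Let budgets be equal, $\kappa>1$ and $1\le\rho<1+\ln\kappa$. Choose an integer $n\ge2$ such that $w=1-\kappa^{-1/(n-1)}$ satisfies $1+(n-1)w>\rho$. If $\rho=1$, take $n=2$ and $\gamma=1$. Otherwise let $\gamma=1-1/p$, where $p>1$ solves*

$$1+(n-1)w^p=\rho^p.$$

*If $D=\min\{N,M,T\}\ge2n$, then every $\rho$-IC sequential mechanism satisfies*

$$\mathrm{CR}(\boldsymbol f)\ge\frac{w}{4e\rho}\cdot\frac{D^\gamma}{\ln(e\kappa D)}.$$

A suitable $n$ exists because $(n-1)w\to\ln\kappa$ as $n\to\infty$. For example, when $\kappa=10$ the threshold is about $3.30$, and limiting gains to ten percent forces $\gamma>0.79$.

The agents in the proof have linear utilities over the resources they request. If their reports could be collected at once, Partial Allocation would serve them truthfully and lose a factor of at most $e$.

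**Theorem 3 (Without Incentives)** *Let budgets be equal, and let the integer $n\ge1$ satisfy $n2^{n+1}\le\min\{N,M\}$ and $n^2\le T$. Then every sequential mechanism has $\mathrm{CR}(\boldsymbol f)\ge n^2/(16e)$, even if all valuations equal $1$.*

Theorems 1–3 and the bound for equal division give the table in Section 1. Our argument also limits additive exploitability.

**Corollary 1 (Full Exploitability)** *Let $N=M=T\ge2$, let all budgets equal $1$, and let $\kappa>1$. Every sequential mechanism with full exploitability at most $\epsilon$ satisfies*

$$\mathrm{CR}(\boldsymbol f)\ge\sqrt{\frac{1-1/\kappa}{8\kappa(\epsilon+2/N)}}.$$

**Remark 2** *The lower bounds extend to randomized mechanisms whose guarantees hold in expectation. Replace the allocation by its mean. This preserves feasibility and, by concavity, does not lower NSW. The only misreports used in the proofs never overstate a demand, so the utilities involved are linear in the allocation.*

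## 5 Conclusion & Future Work

With equal budgets and at least as many agents and rounds as resources, a tolerated gain of $1+\ln\kappa$ separates polynomial from polylogarithmic welfare loss. Two questions remain open. We have not determined the exact exponent for $1<\rho<1+\ln\kappa$. Also, the term $K/N$ in Theorem 1 matters when resources greatly outnumber agents or budgets are very unequal, and we do not know the optimal ratio in those regimes.

# Supplementary Materials

## 6 Preliminaries – Accounts and Shadow Runs

**Lemma 1 (Filling Rule)** *Let $G=\sum_kg_k$ in (1).*

*(a) If $g_k>0$, then $g_j=R_j$ for all $j<k$. Moreover, $G=\max_k\min\{o_k,P_k\}$. If $G>0$, the last account used attains this maximum.*

*(b) The new fills are nondecreasing in the old fills and in the offers.*

*(c) If the real account $k$ of a truthful agent has fill $z\ge1$, its contents give the agent utility at least $\Delta_ke^{z-1}$.*

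*Proof.* (a) If $g_k>0$ and $j<k$, then $o_j\ge o_k>P_{k-1}\ge P_j$, so $g_j=R_j$. Hence $G=\min\{o_k,P_k\}$ for the last account $k$ used. For any $k$, lowering $o_1,\dots,o_{k-1}$ to $o_k$ can only decrease $g_1+\dots+g_k$, and makes it equal to $\min\{o_k,P_k\}$. So $G\ge\min\{o_k,P_k\}$.

(b) The new fill is

$$\min\big\{\max\{z_k,1+\ln v\},\ z_k+(o_k-P_{k-1})^+/\Delta_k\big\},$$

and $P_{k-1}$ is nonincreasing in the fills.

(c) A unit added at fill $s$ has value at least $\max\{1,e^{s-1}\}$. Integrate over $s\in[0,z]$. ■

We also use shadow runs with other barriers. For each $m$, the barriers $c_{1,m},\dots,c_{L,m}$ may be any nonincreasing sequence in $(0,\infty]$.

**Lemma 2 (Removing an Agent)** *For any such barriers, the runs with and without agent $i$ satisfy $y^{-i}_m\le y_m\le y_m^{-i}+Q$ for every $m$ at all times.*

*Proof.* We show by induction that, without $i$, all loads are weakly smaller and all other agents' fills are weakly larger.

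A request of $i$ preserves this, since it changes only a load in the run with $i$ and the fills of $i$. Consider a request of another agent for $m$. The run without $i$ makes weakly larger offers, so Lemma 1(b) preserves the order of the fills. By Lemma 1(a), the new load is

$$\max_k\min\big\{y_m+x,\ \max\{y_m,c_{k,m}\},\ y_m+P_k\big\}.$$

This is nondecreasing in $y_m$ and nonincreasing in the fills, so the order of the loads is preserved too.

In each run the total load equals the total content of the accounts. Hence $\sum_m(y_m-y_m^{-i})$ is at most the content of the accounts of $i$, which is at most $Q$. Every term of this sum is nonnegative. ■

## 7 Proof of Theorems

### 7.1 Proof of Theorem 1

**Feasibility.** Allocations never exceed reported demands. Fix a resource $m$ and a level $k\in[L]$. We show that the requests for $m$ of level $k$ receive at most $b_m+Q\le2b_m$ in total. Summing over $k$ then gives at most $2Lb_m=B_m$.

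Let $\widehat{\mathcal R}$ and $\widehat{\mathcal R}^{-i}$ be the shadow runs in which $c_{1,m},\dots,c_{k,m}$ are raised to $\infty$ and all other barriers are unchanged. Hats denote quantities in these runs. Let $r$ be a request for $m$ of level $k$, made by agent $i$. At the time of $r$,

$$c_{k+1,m}\le y_m^{-i}<c_{k,m}. \tag{2}$$

*Step 1: $\mathcal R^{-i}$ and $\widehat{\mathcal R}^{-i}$ coincide through $r$.* Loads only increase. So every earlier request for $m$ in $\mathcal R^{-i}$, starting from load $y$, has $G<c_{j,m}-y$ for all $j\le k$. Lemma 1(a) gives $\min\{x,c_{j,m}-y,P_j\}\le G$. Hence the term $c_{j,m}-y$ does not attain this minimum, and removing it leaves (1) unchanged.

*Step 2: before $r$, the real fills of $i$ are at least its fills in $\widehat{\mathcal R}$.* By Lemma 1(b), it suffices to compare the offers on each earlier request of $i$, say for resource $m'$. A real offer of $x$ is at least the shadow offer. If the real offer to account $j$ is withheld, then $y^{-i}_{m'}\ge c_{j,m'}$ at that time. By (2), this barrier is not one of those raised. Step 1 and Lemma 2 give $\hat y_{m'}\ge\hat y^{-i}_{m'}=y^{-i}_{m'}\ge c_{j,m'}$, so the offer in $\widehat{\mathcal R}$ is zero as well.

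*Step 3: charging.* At $r$, the run $\widehat{\mathcal R}$ offers $x$ to account $k$. By Step 2 and Lemma 1(a), the real allocation satisfies

$$\min\{x,P_k\}\le\min\{x,\hat P_k\}\le\hat G.$$

So it is at most the increase of $\hat y_m$ at $r$. By Step 1, Lemma 2 and (2), the load $\hat y_m$ lies in $[c_{k+1,m},\,c_{k,m}+Q]$ both just before and just after $r$. The run $\widehat{\mathcal R}$ depends only on $(m,k)$ and not on $r$. Its increases over all such requests therefore total at most $b_m+Q$.

**Incentive compatibility.** Fix agent $i$ and the others' reports. The levels of its requests do not depend on its own reports. We compare the truthful execution with an arbitrary deviating one, whose quantities carry primes. Define

$$\Psi(z,z')=\begin{cases}\min\{z'-z,0\},&z<1,\\ e^{z-1}(z'-1),&z\ge1.\end{cases}$$

For $z,z'\ge0$, the following properties hold by direct differentiation. The only discontinuity is at $z=1$, and it is an upward jump.

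- (P1) $\Psi$ is nondecreasing in $z'$, with slope $e^{z-1}$ when $z\ge1$.
- (P2) If $z'\ge1$, then $\Psi$ is nondecreasing in $z$.
- (P3) The map $s\mapsto\Psi(z+s,z'+s)$ is nondecreasing on $s\ge0$.
- (P4) For $v\ge1$, the map $z\mapsto\Psi(z,z')+vz$ is nondecreasing on $[0,1+\ln v]$.

Consider a request with true valuation $v$, true demand $x$ and level $\lambda$. Let $a=\sum_kg_k$ and $a'=\sum_kg_k'$ be the two allocations, and let $d_k$ be the change in $\Delta_k\Psi(z_k,z_k')$. Note that $g_k>0$ implies that the new $z_k$ is at most $1+\ln v$. We have three estimates.

1. Always, $d_k\ge-v(g_k-g_k')^+$. To see this, raise both fills together using (P3), then raise the remaining one using (P1) or (P4).
2. If the new $z_k$ is at least $1+\ln v$, then $d_k\ge v(g_k'-g_k)$. Raise $z_k$ first using (P4), then $z_k'$ using (P1).
3. If the new $z_k'$ is at least $1$, then $d_k\ge0$. Raise $z_k'$ first using (P1), then $z_k$ using (P2).

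We claim that

$$v\big(\min\{a',x\}-a\big)\le\sum_kd_k. \tag{3}$$

Suppose first that $d_j<0$ for some $j$. Estimates 1 and 3 show that $g_j>g_j'$ and that the new $z_j'$ is below $1$. Since $g_j>0$, we have $j\le\lambda$, and estimate 2 applies to every $k<j$ by Lemma 1(a). The deviator has not used all its room in account $j$, so $g_k'=0$ for $k>j$, again by Lemma 1(a). Estimate 1 therefore gives $d_k\ge v(g_k'-g_k)$ for all $k\ge j$. Summing over $k$ yields $\sum_kd_k\ge v(a'-a)$, and (3) follows.

Suppose next that every $d_k\ge0$. If $a=x$, the left side of (3) is nonpositive. If $a<x$, the truthful agent uses all its room in accounts $1,\dots,\lambda$, so estimate 2 applies to each of them. The other accounts do not change in either execution. Again $\sum_kd_k\ge v(a'-a)$.

Now sum (3) over the agent's requests. We have $\Psi(0,0)=0$, and the final fills satisfy $z_k'\le1+\ln\kappa$. With Lemma 1(c),

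$$u_i'-u_i\le\sum_k\Delta_k\Psi(z_k,z_k')\le\ln\kappa\sum_{k:z_k\ge1}\Delta_ke^{z_k-1}\le u_i\ln\kappa.$$

**Welfare.** Let $C_k$ be the set of resources whose final load in $\mathcal R$ is at least $c_{k,m}$. We first show that

$$\sum_{m\in C_k}b_m\le N\rho^\star q_k. \tag{4}$$

Fix $m\in C_k$. Consider the requests for $m$ in $\mathcal R$ that have $G>0$ and end with load above $c_{k+1,m}$. Together they add at least $b_m$. If such a request starts from load $y$, then $G>(c_{k+1,m}-y)^+\ge o_j$ for all $j>k$. By Lemma 1(a), it uses only accounts $1,\dots,k$. These accounts hold at most $N\rho^\star q_k$ over all agents, which proves (4). Since $N\rho^\star q_1=b_{\min}/2$, the set $C_1$ is empty.

Let $A_i(\theta)$ be the quantity that $\boldsymbol a^*$ gives agent $i$ of resources it values at least $\theta$. Choose $\theta_i\in[1,\kappa]$ to maximize $\theta A_i(\theta)$, and put $A_i=A_i(\theta_i)$. Then

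$$u_i(\boldsymbol a^*)=A_i(1)+\int_1^\kappa A_i(\theta)\,d\theta\le\rho^\star\theta_iA_i.$$

Let $A_{i,k}$ be the part of $A_i$ that consists of resources in $C_k$. For every $k\in[L]$,

$$u_i\ge\theta_i\min\{q_k,\ A_i-A_{i,k}\}. \tag{5}$$

Indeed, by Lemma 2, every request for a resource outside $C_k$ has level at least $k$. If all such requests of $i$ with valuation at least $\theta_i$ are served in full, then $u_i\ge\theta_i(A_i-A_{i,k})$. Otherwise accounts $1,\dots,k$ all reach fill at least $1+\ln\theta_i$, and Lemma 1(c) gives $u_i\ge\theta_iq_k$.

Apply (5) with the largest $k$ for which $A_{i,k}\le A_i/2$. Such a $k$ exists because $C_1=\emptyset$. If $k<L$, then $A_i/q_k<4A_{i,k+1}/q_{k+1}$. In all cases,

$$\frac{u_i(\boldsymbol a^*)}{u_i}\le\rho^\star\max\Big\{2,\frac{A_i}{q_k}\Big\}\le\rho^\star\Big(2+\sum_{j=2}^L\frac{4A_{i,j}}{q_j}+\frac{A_i}{q_L}\Big).$$

By (4), $\sum_iA_{i,j}\le\sum_{m\in C_j}B_m\le2LN\rho^\star q_j$. Also, $\sum_iA_i\le KB_{\min}$ and $2^{L-2}\ge\min\{N,K\}/2$, so $\sum_iA_i/(Nq_L)\le4L\rho^\star(1+K/N)$. Averaging over $i$ gives

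$$\frac1N\sum_i\frac{u_i(\boldsymbol a^*)}{u_i}\le\rho^\star\big(2+8L(L-1)\rho^\star+4L\rho^\star(1+K/N)\big)\le4(\rho^\star)^2L(2L+K/N).$$

The AM–GM inequality gives the same bound for the competitive ratio. ■

### 7.2 Proof of Theorem 2 and Corollary 1

Scale quantities so that every budget is $1$.

**A weighted tree.** Start from a root of weight $1$. To *split* a leaf of weight $\pi$, give it $n$ ordered children. The first $n-1$ have weight $\pi w/\rho$, and the last has weight $\pi/\rho$. Repeatedly split a heaviest leaf, for as long as the number of leaves stays at most $D$. The final number of leaves $J$ satisfies $D/2\le J\le D$.

Some leaf has weight at least $J^{\gamma-1}$. For $\rho>1$, this holds because splitting preserves the identity $\sum_{\text{leaves}}\pi^p=1$. For $\rho=1$, a leaf of weight $1$ always remains.

The parent of each leaf was a heaviest leaf when it was split, and the largest leaf weight never increases. So every leaf has weight at least

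$$\mu:=(w/\rho)J^{\gamma-1}\le1.$$

**Types.** Number the leaves $1,\dots,J$ from left to right. Leaf $m$ stands for resource $m$, which will be requested only in round $m$. Each node $s$ defines a type $\tau_s$, which demands one unit of each resource below $s$ and nothing else.

If $s$ has children $s_1,\dots,s_n$, then $\tau_s$ values the resources below $s_j$ at $\nu_j=\kappa^{(j-1)/(n-1)}$. All other valuations, including those of leaf types, equal $1$.

Draw the agents' types independently. An agent has the root type with probability $\delta=1/\ln(e\kappa D)$, and a uniformly random leaf type otherwise. Let $Z_s$ be the expected total quantity received by a uniformly random agent when it reports $\tau_s$ and the others report types drawn in this way.

**One step.** Fix an internal node $s$. Let $\alpha_j$ be the part of $Z_s$ that consists of resources below $s_j$, and put $U_j=\sum_{l\le j}\nu_l\alpha_l$, with $U_0=0$.

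Consider the type that has the valuations of $\tau_s$ but whose demands stop after the last leaf below $s_j$. Its reports agree with those of $\tau_s$ up to that round, so its expected truthful utility is $U_j$. By reporting $\tau_{s_j}$ instead, it obtains expected utility $\nu_jZ_{s_j}$. Hence $U_j\ge\nu_jZ_{s_j}/\rho$. Since $1-\nu_j/\nu_{j+1}=w$, summation by parts gives

$$Z_s=\sum_{j=1}^n\frac{U_j-U_{j-1}}{\nu_j}=w\sum_{j<n}\frac{U_j}{\nu_j}+\frac{U_n}{\nu_n}\ge\frac w\rho\sum_{j<n}Z_{s_j}+\frac1\rho Z_{s_n}. \tag{6}$$

Let $Z$ be the value of $Z_s$ at the root, and let $\bar Z$ be its average over the leaves. Iterating (6) gives $Z\ge\mu J\bar Z$. Agents of the root type receive $N\delta Z$ in expectation, so feasibility gives $Z\le J/(N\delta)$.

**Welfare.** By Jensen's inequality, the mechanism satisfies

$$\mathbb E\ln\mathrm{NSW}\le\delta\ln(\kappa Z)+(1-\delta)\ln\bar Z\le\ln\frac J{N\delta}-(1-\delta)\ln(\mu J)+\delta\ln\kappa. \tag{7}$$

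For comparison, assign each agent of a leaf type to its own resource, and each agent of the root type to an independent uniformly random resource in $[J]$. Divide each resource equally among the agents assigned to it. The expected size of a given agent's group is $1+(N-1)/J\le2N/J$. By Jensen's inequality, the hindsight optimum has $\mathbb E\ln\mathrm{NSW}\ge\ln(J/(2N))$.

Subtracting (7) from this bound gives

$$\ln\mathrm{CR}(\boldsymbol f)\ge\ln\frac{\delta\mu J}2-\delta\ln(\kappa\mu J)\ge\ln\frac{\delta\mu J}2-1.$$

Since $\mu J\ge wD^\gamma/(2\rho)$, Theorem 2 follows.

**Proof of Corollary 1.** Use the construction with $\rho=1$, $n=2$ and $\delta=1/2$. Then $w=1-1/\kappa$ and $J=N$, and all $N-1$ internal nodes have weight $1$. The incentive constraint becomes $U_j\ge\nu_jZ_{s_j}-\epsilon$. Because $w+1/\kappa=1$, inequality (6) becomes

$$Z_s\ge wZ_{s_1}+Z_{s_2}-\epsilon.$$

Iterating gives $wN\bar Z\le Z+N\epsilon$, and feasibility gives $Z\le2$. By the first inequality in (7), the mechanism has $\mathbb E\ln\mathrm{NSW}\le\frac12\ln\big(2\kappa(\epsilon+2/N)/w\big)$. The hindsight optimum has $\mathbb E\ln\mathrm{NSW}\ge\ln\frac12$. Subtracting proves the corollary. ■

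### 7.3 Proof of Theorem 3

Let all budgets and valuations equal $1$.

**The instance.** For each $h\in\{2,\dots,2n\}$, set aside a separate block of $2^n$ resources. In each block, independently draw a uniformly random chain

$$S_{h,n}\supset S_{h,n-1}\supset\dots\supset S_{h,0},\qquad|S_{h,k}|=2^k.$$

Divide the agents into $n$ cohorts of size at most $\lceil N/n\rceil$. Each agent $i$ draws an independent uniform stopping stage $s_i\in[n]$.

The rounds are the pairs $(g,k)\in[n]^2$ in lexicographic order. In round $(g,k)$, each agent of cohort $g$ with $s_i\ge k$ demands one unit of every resource in $S_{g+k,k}$. Thus each agent requests ever larger sets, while within each block the requested sets shrink over time.

**The mechanism.** Let $Y_{g,k}$ be the total allocated in round $(g,k)$, and put $h=g+k$. Given the reports through that round, the single resource in $S_{h,0}$ is uniform on $S_{h,k}$. Its budget constraint therefore gives

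$$\sum_{g+k=h}2^{-k}\,\mathbb EY_{g,k}\le1\qquad\text{for each }h.$$

Put $\omega(s)=(n-s+1)2^{-s}$. If agent $i$ makes a request in round $(g,k)$, then given the reports so far, $s_i$ is uniform on $\{k,\dots,n\}$. The conditional mean of $\omega(s_i)$ is then at most $\sum_{s\ge k}2^{-s}\le2^{1-k}$. Consequently,

$$\mathbb E\sum_i\omega(s_i)u_i\le2\sum_{g,k}2^{-k}\,\mathbb EY_{g,k}\le4n.$$

By Jensen's inequality,

$$\frac1N\sum_i\mathbb E\ln\big(\omega(s_i)u_i\big)\le\ln\frac{4n}N. \tag{8}$$

**The hindsight allocation.** Divide $S_{g+k,k}\setminus S_{g+k,k-1}$ equally among the agents of cohort $g$ with $s_i=k$. These sets are disjoint and have size $2^{k-1}$.

Let $n_i$ be the number of agents in the group of $i$, and let $u_i^*$ be its utility. Then $\omega(s_i)u_i^*=(n-s_i+1)/(2n_i)$. We have $\mathbb En_i\le1+N/n^2\le2N/n^2$ and $\mathbb E\ln(n-s_i+1)=\frac1n\ln n!\ge\ln(n/e)$. Hence

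$$\frac1N\sum_i\mathbb E\ln\big(\omega(s_i)u_i^*\big)\ge\ln\frac{n^3}{4eN}. \tag{9}$$

Subtracting (8) from (9) cancels the weights and gives $\mathrm{CR}(\boldsymbol f)\ge n^2/(16e)$. ■
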